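\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{{\noindent\it Proof.}}{\hfill$\square$\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cas}{cas}
\DeclareMathOperator{\poly}{poly}

\title{On When Learning the Activation Function Can Replace\\ Leverage Weighted Sampling: A Sharp Dimension Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper compares plain and leverage weighted sampling in Random Feature models with Learnable Activation Functions (RFLAF). If the kernel eigenvalues decay like $i^{-t}$, the bounds of Ma, Yang and Yang for squared error $\eps$ are $\widetilde O(\eps^{-1/t})$ weighted features and $\widetilde O(1/\eps)$ plain features. We determine when this gap can be closed, for Gaussian weights and inputs of constant norm in $\R^d$. For every $t>1$, plain sampling attains the exponent $1/t$ if and only if $d=o(\log(1/\eps))$. Below this threshold, we build an activation from $O(\log(1/\eps))$ sinusoids with which the number of plain features matches the effective dimension, for every input distribution. The overhead is $\eps^{-o(1)}$, and it is polylogarithmic in fixed dimension. Keeping the true activation can instead cost $\widetilde\Omega(1/\eps)$ features. Conversely, for every $\alpha>0$ we construct an example in dimension $\alpha\log(1/\eps)$ that needs $\eps^{-1/t-c}$ plain features for some $c>0$, even if every neuron learns its own polynomially bounded activation.
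\end{abstract}

\section{INTRODUCTION}

The cost of a random feature model \citep{rahimi} is governed by its width. Sampling the features according to their ridge leverage scores brings the width down to the effective dimension of the kernel, up to a logarithm \citep{bach,avron17,li}. The scores depend on the data, so they must be estimated first. \citet{ma25} carried this method over to RFLAF, a model in which the activation is trained together with the output layer \citep{ma24}. Under eigenvalue decay $i^{-t}$, they obtain $\widetilde O(\eps^{-1/t})$ features for weighted sampling and $\widetilde O(1/\eps)$ for plain sampling.

Both estimates are upper bounds, and both compare the learner with a model whose activation approximates the true one. But RFLAF has no obligation to recover the true activation. It may prefer a different one that suits the features it has drawn. So we ask:

\emph{Can a learned activation do the work of leverage weighted sampling?}

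For normalized inputs the answer is decided by the dimension. We make three contributions.

$\bullet$ We construct an activation with which plain sampling needs only $\eps^{-o(1)}$ times the effective dimension, whenever $d=o(\log(1/\eps))$. The construction works for every Lipschitz true activation and every distribution on the sphere. In fixed dimension, the plain bounds of \citet{ma25} thus improve to their weighted bounds up to logarithms, for both the squared loss and Lipschitz losses.

$\bullet$ We show that changing the activation is essential. With the true activation, the bound $\widetilde O(1/\eps)$ is optimal already for a kernel of rank one.

$\bullet$ We prove that the condition on $d$ is necessary. Once $d\ge\alpha\log(1/\eps)$, weighted sampling has a polynomial advantage that no choice of basis or grid number removes.

Section \ref{sec:pre} fixes the setting and Section \ref{sec:main} states the results. Earlier work is reviewed in Appendix \ref{app:rel}, and the remaining appendices contain the proofs.

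\section{PRELIMINARIES}\label{sec:pre}

\subsection{Target Function Class}

Throughout, $d\ge2$, $0<\eps\le1/e$, $L=\log(1/\eps)$, and $p$ is the density of $\mathcal N(0,I_d)$. Inputs have law $P$. Norms and inner products of functions are taken in $L^2(P)$, and $|\cdot|$ is the Euclidean norm. A \emph{target} is a function
\[
f(x)=\E_{w\sim p}[\sigma(w^\top x)v(w)],\qquad \E_{w\sim p}[v(w)^2]\le1,
\]
where $\sigma$ is $1$-Lipschitz and $|\sigma(0)|\le1$.

\citet{ma25} also take $\sigma$ compactly supported and $v$ Lipschitz, with a constant that does not enter their bounds. Our upper bound needs neither condition. Our lower bounds satisfy both, with a Lipschitz constant for $v$ that depends on $\eps$.

\begin{assumption}[Normalized Inputs]\label{as}
There is $r\in(0,1]$ such that $|x|=r$ almost surely.
\end{assumption}
Nothing else is assumed about $P$. In particular, it may be the empirical measure of a data set.

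\subsection{Plain Models with Learnable Activation Functions}

A plain RFLAF draws $w_1,\dots,w_s$ independently from $p$ and trains $a\in\R^N$ and $v\in\R^s$ in
\[
f(x;a,v)=\sum_{m=1}^s v_m\sigma_a(w_m^\top x),\qquad \sigma_a=\sum_j a_jB_j .
\]
For the lower bound we use the much larger class
\[
\mathcal G_s(B)=\Big\{\sum_{m=1}^s\tau_m(w_m^\top x):\ \tau_m\text{ Borel},\ \sum_{m=1}^s\sup|\tau_m|\le B\Big\}.
\]
It contains every plain RFLAF with $\|v\|_1\sup|\sigma_a|\le B$, whatever its basis. The constraint on $a$ and the ridge penalty in \citet{ma25} place their plain estimator in this class with $B=\poly(1/\eps)$.

\subsection{Ridge Leverage Scores and Weighted Sampling}

For an activation $\tau$, let $K_\tau(x,x')=\E_{w\sim p}[\tau(w^\top x)\tau(w^\top x')]$. We identify a kernel with its integral operator on $L^2(P)$ and write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues. The effective dimension and the ridge leverage score function are
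\[
\cD(K)=\Tr[K(K+\eps)^{-1}],\qquad
l_\tau(w)=p(w)\big\langle\tau(w^\top\cdot),(K_\tau+\eps)^{-1}\tau(w^\top\cdot)\big\rangle .
\]
We reserve $D=\cD(K_\sigma)$ for the \emph{true} activation. If $\lambda_i(K_\sigma)\le i^{-t}$ with $t>1$, then $D=O(\eps^{-1/t})$.

\begin{lemma}[Proposition 1 in \citet{bach}]\label{lem:bach}
Let $q$ be a probability density with $l_\tau\le Sq$, where $S\ge1$. Draw $s\ge5S\log(16S/\delta)$ independent weights from $q$. With probability at least $1-\delta$, every $f$ in the unit ball of the reproducing kernel Hilbert space (RKHS) of $K_\tau$ admits $\beta\in\R^s$ with $s|\beta|^2\le4$ and
\[
\Big\|f-\sum_{m=1}^s\beta_m\sqrt{p(w_m)/q(w_m)}\;\tau(w_m^\top\cdot)\Big\|^2\le4\eps .
\]
\end{lemma}
Leverage weighted sampling takes $\tau=\sigma$ and $q=l_\sigma/D$, and so uses $\widetilde O(1+D)$ features in any dimension.

\section{THEORETICAL RESULTS}\label{sec:main}

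\subsection{Plain Sampling below Logarithmic Dimension}

Write $\cas u=\cos u+\sin u$ and set
\[
M=\sqrt{2+L/d},\qquad \Xi=(2+L/d)^d,\qquad k_j=2^{j+7}\lceil L\rceil,\qquad J=\lceil\log_2(1/\eps)\rceil .
\]
We use the following $N=J+1$ basis functions:
\begin{equation}\label{eq:basis}
B_j(u)=\cas\big(M\sqrt{k_j}\,u/r\big),\qquad 0\le j\le J .
\end{equation}
Note that $\Xi=O(L^d)$ for fixed $d$, and that $\Xi=\eps^{-o(1)}$ when $d=o(L)$.

\begin{theorem}\label{thm:up}
There is an absolute constant $C$ with the following property. Under Assumption \ref{as}, for every $\sigma$ there is $a\in\R^N$ with $|a|\le\Xi^C$, depending only on $\sigma,r,d,\eps$, such that if $\delta\in(0,1)$ and
\[
s\ge\Xi^C(1+D)\log\frac{2+D}{\delta},
\]
then, with probability at least $1-\delta$ over plain sampling, every target $f$ with activation $\sigma$ admits $v\in\R^s$ with
\[
\sqrt s\,|v|\le\Xi^C\qquad\text{and}\qquad\|f-f(\cdot\,;a,v)\|^2\le9\eps .
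\]
\end{theorem}

The proof is in Appendix \ref{app:up}. Since the basis does not depend on $\sigma$, the learner does not need to know $\sigma$.

\begin{corollary}[Excess Risk]\label{cor:risk}
In the setting of Theorem \ref{thm:up}, let $\hat f$ minimize the empirical risk on $n$ independent samples subject to $|a|\le\Xi^C$ and $\sqrt s|v|\le\Xi^C$. Put $\eta_n=\Xi^{C'}\sqrt{\log(2/\delta)/n}$, where $C'$ is an absolute constant. With probability at least $1-2\delta$, the excess risk of $\hat f$ over a target $f$ with activation $\sigma$ is at most
\begin{itemize}
\item $9\eps+(1+y_0)\eta_n$ for the squared loss, if $\E[y\mid x]=f(x)$ and $|y|\le y_0$;
\item $3\sqrt\eps+\eta_n$ for a $1$-Lipschitz loss.
\end{itemize}
\end{corollary}

Consider fixed $d$ and excess risk $\eps$. Under decay $i^{-t}$, plain sampling needs $\widetilde O(\eps^{-1/t})$ features for the squared loss and $\widetilde O(\eps^{-2/t})$ for a Lipschitz loss. Under exponential decay or finite rank, polylogarithmically many suffice. The corresponding plain bounds of \citet{ma25} are $\widetilde O(\eps^{-1})$ and $\widetilde O(\eps^{-2})$ in all of these cases.

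The gain is not available to a model that keeps the true activation.

\begin{proposition}[Frozen Activation]\label{prop:frozen}
For all small $\eps$ there are a distribution $P$ satisfying Assumption \ref{as}, an activation $\sigma$ supported in $[-1,1]$ with $K_\sigma$ of rank one, and a target $f$ with the following property. If $s\le c/(\eps L^2)$, where $c>0$ is absolute, then with probability at least $0.9$ every $\sum_mv_m\sigma(w_m^\top x)$ has squared error $2\eps$.
\end{proposition}

\subsection{A Lower Bound in Logarithmic Dimension}

The overhead $\Xi^C$ becomes a power of $1/\eps$ when $d$ is proportional to $L$. The next theorem shows that such a loss is unavoidable.

\begin{theorem}\label{thm:low}
For every $t>1$ and $\alpha>0$ there is $c>0$ such that the following holds for every fixed $A>0$ as $\eps\to0$. There are a dimension $d\le\alpha\log(1/\eps)$, a distribution $P$ satisfying Assumption \ref{as}, a smooth activation $\sigma$ supported in $[-1,1]$, and a target $f$ such that
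\[
\lambda_i(K_\sigma)\le i^{-t}\quad\text{for all }i\ge1,
\]
and yet, for $s\le\eps^{-1/t-c}$, with probability $1-o(1)$ over plain sampling,
\[
\|f-g\|^2>\eps\quad\text{for all }g\in\mathcal G_s(\eps^{-A}).
\]
\end{theorem}

The proof is in Appendix \ref{app:low}. The bound concerns approximation, so it holds for any sample size and any training algorithm. On the same example, $O(\eps^{-1/t}L)$ weighted features suffice by Lemma \ref{lem:bach}.

To combine the theorems, consider all $P$, $\sigma$ and $f$ in dimension $d$ that satisfy Assumption \ref{as} and $\lambda_i(K_\sigma)\le i^{-t}$. Let $s^*(\eps,d,t)$ be the least $s$ such that, for each of them, $\mathcal G_s(1/\eps)$ contains a function of squared error at most $\eps$ with probability at least $1/2$.

\begin{corollary}[Dimension Threshold]\label{cor:thr}
Fix $t>1$ and let $d=d(\eps)$. As $\eps\to0$,
\[
s^*(\eps,d,t)\le\eps^{-1/t-o(1)}\quad\Longleftrightarrow\quad d=o(\log(1/\eps)).
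\]
When this holds, one shared activation in the basis \eqref{eq:basis} attains the bound.
\end{corollary}

\begin{table}[t]
\centering
\caption{Number of Features for Squared Error $\eps$ with Normalized Inputs and $\lambda_i\le i^{-t}$, $t>1$.}
\label{tab}
\begin{tabular}{llll}
\toprule
sampling scheme & dimension & number of features & source\\
\midrule
weighted & any & $\widetilde O(\eps^{-1/t})$ & \citet{ma25}\\
plain & any & $\widetilde O(\eps^{-1})$ & \citet{ma25}\\
\midrule
plain, true activation & any & $\widetilde\Omega(\eps^{-1})$ & Proposition \ref{prop:frozen}\\
plain, learned activation & fixed & $\widetilde O(\eps^{-1/t})$ & Theorem \ref{thm:up}\\
plain, learned activation & $o(\log(1/\eps))$ & at most $\eps^{-1/t-o(1)}$ & Theorem \ref{thm:up}\\
plain, learned activation & $\ge\alpha\log(1/\eps)$ & at least $\eps^{-1/t-c}$ & Theorem \ref{thm:low}\\
\bottomrule
\end{tabular}
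\end{table}

\subsection{Discussions of the Main Results}

\paragraph{Comparison with previous results}
Table \ref{tab} collects the bounds. The earlier data-independent neuron constructions that we know of either treat particular kernels or use a number of features that does not adapt to the effective dimension of $P$ (Appendix \ref{app:rel}). Theorem \ref{thm:up} adapts to every $P$ on the sphere, for every Lipschitz activation. We also know of no earlier separation between plain and weighted sampling that allows arbitrary activations. Counting dimensions alone cannot give one, because the same count would apply to weighted features.

\paragraph{Interpretation of the bounds}
A rare weight can have high leverage because it hits a region where $\sigma$ is unusually large or rough. It can also have high leverage because it is unusually long. Our activation removes the first cause by replacing each band of Hermite degrees of $\sigma$ with one sinusoid. It removes the second by dilating the argument.

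A dilation acts on all $d$ coordinates at once, whereas weighted sampling can stretch a single coordinate. The lower bound exploits this difference. Its target oscillates at a rare frequency in one coordinate and is a parity in many others. A typical neuron must be dilated to reach that frequency, and the dilation scrambles its phases in the parity coordinates.

\paragraph{Limitation of the results}
The constant $c$ in Theorem \ref{thm:low} is small, and we do not determine the exact exponent above the threshold. That theorem concerns the squared loss only. Theorem \ref{thm:up} uses inputs of constant norm and a sinusoidal basis, and its overhead is exponential in $d$. As in \citet{ma25}, the risk bound is for a global minimizer of a nonconvex problem.

\section{CONCLUSION}

For normalized inputs, a learned activation recovers the exponent of leverage weighted sampling exactly when the dimension is $o(\log(1/\eps))$. In that range, the true activation can be a far worse choice than a short sum of sinusoids. Beyond it, weighted sampling keeps a polynomial advantage. The size of this advantage in unrestricted dimension remains open.

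\appendix

\section{RELATED WORK}\label{app:rel}

\paragraph{Plain and Weighted Sampling}
General bounds for plain sampling are expressed through the largest leverage score \citep{bach,rr,li,wang}. \citet{avron17} proved that plain Fourier features can be far from optimal for spectral approximation of the Gaussian kernel. They also proposed a wider sampling distribution. Our dilation is this idea, implemented inside the activation.

\paragraph{Data-Independent Features}
\citet{emm} use a number of Fourier features polynomial in the effective dimension, for the Gaussian and Cauchy kernels on the line. The closest construction to ours is that of \citet{han}, who pair uniform directions with an activation built from Gegenbauer polynomials. On the sphere, their feature count does not shrink when the data have a smaller effective dimension, apart from a logarithm. The sketches of \citet{ahle} do adapt to the effective dimension, but their coordinates are not neurons. Lemma \ref{lem:shift} follows the spirit of the shift arguments for Fourier leverage scores in \citet{cp} and \citet{avron19}.

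\paragraph{Lower Bounds and the Choice of Activation}
Comparing the span of the features with a large symmetric family of targets is a standard method \citep{barron,ys}. We use it in the last step of Theorem \ref{thm:low}, after enlarging the span to make its law symmetric. \citet{gmmm} analyze random features with a fixed activation on anisotropic data. \citet{wb} optimize the activation in the proportional high-dimensional limit.

\section{PROOFS OF THE MAIN THEOREMS}

\subsection{Proof of Theorem \ref{thm:up}}\label{app:up}

\begin{proof}
Replacing $x$ by $x/r$ and $\sigma$ by $\sigma(r\,\cdot)$, we may assume $r=1$. We write $X\lesssim Y$ if $X\le\Xi^CY$ for an absolute constant $C$. For kernels this refers to the positive semidefinite order. Since $\Xi\ge\max\{2^d,L\}$, the notation absorbs factors $C^d$ and $L^C$.

Let $\rho(x,x')=x^\top x'$, let $e_\xi(x)=e^{\ii\xi^\top x}$, and let $\pi_m$ be the Poisson law with mean $m$. Products and powers involving $\rho$ are pointwise. The Gaussian kernel on the sphere is
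\[
G_m:=e^{-m(1-\rho)}=\sum_k\pi_m(k)\rho^k=\E_{\xi\sim\mathcal N(0,mI)}[e_\xi e_\xi^*].
\]
Let $c_k$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. Then $K_\sigma=\sum_kc_k^2\rho^k$ \citep{daniely}. Moreover $\sum_kc_k^2\le4$, and $\sum_kkc_k^2\le1$ because $|\sigma'|\le1$. Define
\[
I_0=[0,k_0],\qquad I_j=(k_{j-1},k_j],\qquad A_j=\sum_{k\in I_j}c_k^2,\qquad K_{\rm low}=\sum_{k\le k_J}c_k^2\rho^k .
\]

\emph{Step 1: $K_{\rm low}\lesssim\sum_jA_jG_{k_j}$.}
Let $k\in I_j$. Lemma \ref{lem:dom} gives $\rho^k\lesssim\rho^{k'}$ for every $k'\in[k_j,2k_j]$ of the same parity as $k$. The weights $\pi_{k_j}$ decrease on this interval, so these $k'$ have total mass at least $\frac12\pi_{k_j}((k_j,2k_j])$. By the central limit theorem, this is bounded below by an absolute constant. Averaging over $k'$ gives $\rho^k\lesssim G_{k_j}$. Now multiply by $c_k^2$ and sum.

\emph{Step 2: $\cD(A_jG_{k_j/16})\lesssim1+D$.}
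Put $m=k_j/16\ge8L$. By Chernoff's bounds, the degrees outside $[m/2,8m]$ have $\pi_m$-mass at most $2\eps$. By Lemma \ref{lem:D}, they add at most $8$ to the effective dimension. Let $G'$ be the remaining part of $G_m$.

If $j=0$, the range of $G'$ consists of polynomials of degree at most $8m$. Its rank is at most $\binom{8m+d}{d}\lesssim1$.

If $j\ge1$, every $k\in I_j$ satisfies $8m<k\le16m$. Lemma \ref{lem:dom} then gives $G'\lesssim\rho^k+\rho^{k+1}$. Hence $A_jG'\lesssim K_\sigma+\rho K_\sigma$, and Lemma \ref{lem:D} gives $\cD(A_jG')\lesssim D$.

\emph{Step 3: the activation.}
Let $\Gamma\ge1$ be the implicit factor in Step 1, and set
\[
\tau(u)=\sum_{j=0}^Ja_j\cas(\sqrt{k_j}\,u),\qquad a_j=\sqrt{\Gamma A_j}.
\]
Then $|a|\lesssim1$ and $\sup|\tau|\lesssim1$. The $k$-th Hermite coefficient of $\cas(\sqrt m\,u)$ is $(-1)^{\lfloor k/2\rfloor}\sqrt{\pi_m(k)}$. Its sign does not depend on $m$, so the terms of $\tau$ do not cancel:
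\begin{equation}\label{eq:Ktau}
K_\tau=\sum_k\Big(\sum_ja_j\sqrt{\pi_{k_j}(k)}\Big)^2\rho^k\ \succeq\ \Gamma\sum_jA_jG_{k_j}\ \succeq\ K_{\rm low}.
\end{equation}

\emph{Step 4: the leverage scores.}
Let $q$ be the density of $\mathcal N(0,M^2I)$, so that
\[
p(w)/q(w)=M^d\,e^{|w|^2/(2M^2)}\,e^{-|w|^2/2}.
\]
We claim that $l_\tau/q\lesssim1+D$ everywhere.

If $|w|^2>4L$, then $p/q\le M^de^{-|w|^2/4}\le M^d\eps$. The claim follows from $l_\tau/p\le\sup|\tau|^2/\eps$.

If $|w|^2\le4L$, then $p/q\le M^de^{2d}e^{-|w|^2/2}$. The function $\tau(w^\top\cdot)$ is a combination of the $2(J+1)$ functions $\sqrt{A_j}\,e_{\pm\sqrt{k_j}w}$, with coefficients $\lesssim1$. Also $K_\tau\succeq A_jG_{k_j}$ for each $j$ by \eqref{eq:Ktau}. The triangle inequality, Lemma \ref{lem:shift} and Step 2 now prove the claim.

\emph{Step 5: sampling.}
Truncating $\sigma$ at Hermite degree $k_J$ splits a target as $f=f_{\rm low}+f_{\rm high}$. By Cauchy--Schwarz, $\|f_{\rm high}\|^2\le\sum_{k>k_J}c_k^2\le\eps$. The function $f_{\rm low}$ lies in the RKHS unit ball of $K_{\rm low}$, and hence in that of $K_\tau$ by \eqref{eq:Ktau}.

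If $w_m\sim p$, then $Mw_m\sim q$ and $\tau(Mw_m^\top x)=\sigma_a(w_m^\top x)$. So Lemma \ref{lem:bach}, with $S\lesssim1+D$, gives a plain RFLAF within $2\sqrt\eps$ of $f_{\rm low}$. Since $p/q\le M^d$, its output weights satisfy $s|v|^2\le4M^d$. The total error is at most $3\sqrt\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}\label{app:low}

\begin{proof}
The symbols introduced here are local to this proof and Lemma \ref{lem:neuron}.

\emph{Step 1: parameters.}
Choose $\zeta\in(0,1/2]$ with $\omega:=t/(1+2\zeta)>1$. For $\Delta>0$ put
\[
\mu_0=\frac{1+e^{-2\Delta^2}}2,\quad \mu_1=1-\mu_0,\quad \kappa=\log\frac{\mu_0}{\mu_1},\quad Z=\mu_0^{1/t}+\mu_1^{1/t},\quad \theta=\frac{\mu_1^{1/t}}Z,
\]
\[
h=\frac12-\theta=\frac12\tanh\frac\kappa{2t}\le\frac\kappa{4t},\qquad \varrho=2\sum_{j\ge1}e^{-2j^2\omega\Delta^2}.
\]
As $\Delta\to\infty$ we have $h\sim e^{-2\Delta^2}/(2t)$, and $\varrho=o(h)$ because $\omega>1$. The binary entropy satisfies $0\le\log2-2u^2-H(\frac12-u)=O(u^4)$. We can therefore fix $\Delta$ so that
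\begin{equation}\label{eq:Delta}
h\le\tfrac14,\qquad 18\varrho^2\le h^2,\qquad H(\theta-\zeta h)\ge\log2-2(1+\zeta)^2h^2-\zeta^2h^2 .
\end{equation}
Let $\gamma=\zeta^2h^2/4$, and fix an integer $\nu\ge\max\{1/\gamma,\,2/(\alpha\gamma),\,12/(t-1)\}$. Put $c_0=(\nu+3)\gamma+\log2-2h^2$. The quantities that depend on $\eps$ are
\[
n=\Big\lfloor\frac L{tc_0}\Big\rfloor,\quad \ell=e^{\gamma n},\quad \beta=\ell^{1/\nu},\quad k=\sqrt{2\kappa\zeta hn},\quad W=\sqrt{8\zeta(1+2\zeta)h^2n}.
\]
They satisfy $k^2/W^2\ge\omega$ and $W^2/2\le4h^2n$. From now on $n$ is large. Implicit constants, and the polynomials $\poly(n)$, may depend on $t,\alpha,A$.

With $c=\gamma/(tc_0)$ we have
\begin{equation}\label{eq:s0}
s_0:=\ell^{\nu-2}\,2^n e^{-2(1-\zeta^2)h^2n}=\ell^3e^{c_0n}\ge\eps^{-1/t-c}.
\end{equation}
So it is enough to treat $s=\lfloor s_0\rfloor$.

\emph{Step 2: the data and the activation.}
Let $z$ be uniform on $\{\pm1\}^n$. Independently, let $y\in\R^\nu$ have density $\ell^{-\nu}\psi(y/\ell)$, where $\psi$ is a fixed smooth density with compact support in the open unit ball. Define
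\[
R=\ell^5,\qquad X=\big(\sqrt{R^2-|y|^2},\;y,\;\Delta z\big),\qquad \Omega=n\sqrt{R^2+\Delta^2n},\qquad x=X/\Omega .
\]
Then $|x|=1/n$ and $d=1+\nu+n\le\alpha L$. We split weights in the same way, as $w=(w_0,\xi,g)$.

Fix a smooth $\chi:\R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$. Let
\[
Q=\ell^{\nu+1},\qquad a=\ell^{-t}Q^{1-t}Z^{-tn},\qquad \sigma_0(u)=\sqrt a\cas(\Omega u),\qquad \sigma=\chi\sigma_0 .
\]
Since $Z\ge1$, we have $\sqrt a\le\ell^{-6}$. Thus $\sigma$ is $1$-Lipschitz and $|\sigma|\le1$. The identity $\cas u\cas u'=\cos(u-u')+\sin(u+u')$ and a Gaussian tail bound give
\begin{equation}\label{eq:trunc}
K_{\sigma_0}(x,x')=a\,e^{-|X-X'|^2/2},\qquad \E_w\big[(\sigma-\sigma_0)(w^\top x)^2\big]\le4ae^{-n^2/8}.
\end{equation}
The factor of $K_{\sigma_0}$ that involves $z$ is $\prod_l(\mu_0+\mu_1z_lz_l')$. Its eigenfunctions are the parities $z_S=\prod_{l\in S}z_l$, with eigenvalues $\mu_S=\mu_0^ne^{-\kappa|S|}$.

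\emph{Step 3: the spectrum.}
The operator $K_\sigma$ commutes with sign changes of $z$. It is therefore a direct sum, over $S\subseteq[n]$, of operators $K_S$ on functions of $y$. Here $K_S$ is the second moment operator of the random function $y\mapsto\E_z[z_S\sigma(w^\top x)]$. By \eqref{eq:trunc}, $\Tr K_S\le3a\mu_S$. H\"older's inequality gives
\[
\sum_{i\le Q}\lambda_i(K_S)^{1/t}\le Q^{1-1/t}(3a\mu_S)^{1/t}.
\]
For fixed $b$, the $y$-derivatives of $\sigma(w^\top x)$ of order $b$ are $O(\sqrt a(1+|w_0|+|\xi|)^b)$. Piecewise Taylor expansion on cubes of side $\ell/j$ gives a space of dimension $O(j^\nu)$ that approximates the random function with mean squared error $O(a(\ell/j)^{2b})$. Hence $\lambda_i(K_S)=O(a(\ell i^{-1/\nu})^{2b})$ for $i>Q$. For a large enough constant $b$,
\[
\sum_{i>Q}\lambda_i(K_S)^{1/t}=O\big(a^{1/t}Q\beta^{-2b/t}\big)\le(a\mu_S)^{1/t}.
\]
We have $\sum_S\mu_S^{1/t}=Z^n$, so
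\[
\sum_i\lambda_i(K_\sigma)^{1/t}\le4Q^{1-1/t}a^{1/t}Z^n=4/\ell\le1 .
\]
It follows that $\lambda_i(K_\sigma)\le i^{-t}$ for all $i$.

\emph{Step 4: the target.}
For a function $F$ of $x$, define $(\cA F)(z)=\E_y[e^{-\ii ky_1}F(x)]$. The map $\cA$ is a contraction from $L^2(P)$ to $L^2$ of the cube. Let $\mathcal T$ be the family of subsets of $[n]$ of size $\lfloor(\theta-\zeta h)n\rfloor$. Fix $T\in\mathcal T$ and put
\[
\Psi(w)=\E_{y,z}\big[e^{-\ii ky_1}z_T\,\sigma(w^\top x)\big],\qquad \varsigma(y)=\sqrt{R^2-|y|^2}-R .
\]
If $\sigma$ is replaced by $\sigma_0$, then by \eqref{eq:trunc} the quantity $\E|\Psi|^2$ becomes
\[
a\mu_T\,\E_{w_0,\xi}\big|\E_y\exp\big(\ii w_0\varsigma(y)+\ii(\xi-ke_1)^\top y\big)\big|^2,
\]
where $e_1$ is the first coordinate vector. On the event $\{|w_0|\le1,\ |\xi-ke_1|\le1/(2\ell)\}$, the phase has absolute value at most $1$. This event has probability at least a constant times $\ell^{-\nu}e^{-k^2/2}$. Returning to $\sigma$ changes $(\E|\Psi|^2)^{1/2}$ by at most $2\sqrt a\,e^{-n^2/16}$, which is negligible. Furthermore,
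\[
\mu_Te^{-k^2/2}\ge(\mu_0^{1-\theta}\mu_1^\theta)^n=\big(Ze^{-H(\theta)}\big)^{tn}.
\]
Using $H(\theta)\le\log2-2h^2$, we obtain a constant $c_1>0$ with
\[
\E|\Psi|^2\ge c_1\ell^{1-t}Q^{-t}e^{-tnH(\theta)}\ge c_1\ell^{1+t}e^{-tc_0n}\ge32\eps .
\]
Let $v$ be whichever of $\operatorname{Re}\Psi$ and $\operatorname{Im}\Psi$ has the larger second moment, normalized so that $\E v^2=1$. It is Lipschitz. Let $f$ be the corresponding target.

Changing the sign of $g_l$ changes the sign of $v$ if $l\in T$, and leaves $v$ unchanged otherwise. So $f$ is $z_T$ times a function of $y$, and
\begin{equation}\label{eq:target}
\cA f=\E[\Psi v]\,z_T,\qquad |\E[\Psi v]|\ge4\sqrt\eps .
\end{equation}

\emph{Step 5: one subspace captures all activations.}
Call a feature \emph{visible} if $|\xi_l|\le|\xi_1|\beta/\ell$ for all $l\ge2$. Define its phase vector by $\varphi=k\Delta g/\xi_1$. Given $(w_0,\xi)$, this vector is Gaussian with covariance $(k\Delta/\xi_1)^2I$.

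If $|\xi_1|\le W$, the covariance is at least $\omega\Delta^2I$. On an enlarged probability space we can then write $\varphi=\varphi'+\varphi''$, where the summands are conditionally independent centered Gaussians and $\varphi''\sim\mathcal N(0,\omega\Delta^2I)$. If $|\xi_1|>W$, set $\varphi'=\varphi$ and $\varphi''=0$.

We have $s\le2^n\ell^\nu$ and $\ell^\nu\ge e^n$. A union bound shows that, with probability $1-o(1)$, all $s$ features satisfy
\begin{equation}\label{eq:good}
|w_0|\le n,\qquad \|\xi\|_\infty\ge\ell^{-2},\qquad \|\varphi''\|_1\le n^2 .
\end{equation}

Fix a large integer $b$. For feature $m$, let $U_m$ be the space of functions $e^{\ii\varphi_m'^\top z}\Phi(z)$, where $\Phi$ agrees with a polynomial in $z$ of degree less than $b$ on each level set of $\lfloor\varphi_m'^\top z\rfloor$. Thus $\dim U_m\le(2\|\varphi'_m\|_1+2)(n+1)^b$. Put
\[
V=\sum_{m\text{ visible}}e^{\ii\varphi_m''^\top z}\,U_m .
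\]
Assume \eqref{eq:good} and apply Lemma \ref{lem:neuron} to a neuron with $\sup|\tau|\le1$. If it is not visible, its image under $\cA$ is $O(\beta^{-b})$. If it is visible, its image is $e^{\ii\varphi^\top z}\Theta(\varphi^\top z)$. On each level set, $\varphi^\top z$ stays within $2n^2$ of a fixed point. By Taylor's formula, the image is within $O((2n^2/\ell)^b)$ of $V$. Since $L=O(n)$, we can choose the constant $b$ so that
\begin{equation}\label{eq:model}
\operatorname{dist}(\cA F,V)\le\sqrt\eps\qquad\text{for all }F\in\mathcal G_s(\eps^{-A}).
\end{equation}

\emph{Step 6: counting ordinary and exceptional features.}
The subspace $e^{\ii\varphi''^\top z}U_m$ depends on $\varphi''$ only modulo $\pi$. Let $\Lambda$ be the density of $\mathcal N(0,\omega\Delta^2I)$ modulo $\pi$, relative to the uniform law on $[0,\pi)^n$. Its Fourier series shows that $\Lambda(\phi)=\prod_l(1+u(\phi_l))$, where $u$ has mean zero and $|u|\le\varrho$. Hoeffding's lemma gives $\E_{\rm unif}[\Lambda^6]\le e^{18\varrho^2n}$. Let $\Gamma=e^{h^2n}$. For $\varphi''\sim\mathcal N(0,\omega\Delta^2I)$, Markov's inequality and \eqref{eq:Delta} give
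\begin{equation}\label{eq:flat}
\Pr[\Lambda(\varphi'')>\Gamma]\le\Gamma^{-5}\E_{\rm unif}[\Lambda^6]\le e^{-4h^2n}\le e^{-W^2/2}.
\end{equation}
Call a visible feature \emph{exceptional} if $|\xi_1|>W$ or $\Lambda(\varphi'')>\Gamma$, and \emph{ordinary} otherwise.

Given $\xi_1$, a feature is visible with probability at most $(|\xi_1|\beta/\ell)^{\nu-1}\le|\xi_1|^{\nu-1}\ell^{2-\nu}$. Also $\E[\dim U_m\mid\xi,\varphi'']\le\poly(n)(1+1/|\xi_1|)$. Integrating over $\xi_1$ and using \eqref{eq:s0} and \eqref{eq:flat}, we get
\begin{align}
\E\sum_{m\text{ ordinary}}\dim U_m&\le\poly(n)\,2^ne^{-2(1-\zeta^2)h^2n},\label{eq:ord}\\
\E\sum_{m\text{ exceptional}}\dim U_m&\le\poly(n)\,2^ne^{-2(1-\zeta^2)h^2n-W^2/2}\le\poly(n)\,e^{-3\zeta^2h^2n}\,|\mathcal T|.\label{eq:exc}
\end{align}
The last inequality uses $2(1-\zeta^2)+4\zeta(1+2\zeta)=2(1+\zeta)^2+4\zeta^2$, the estimate $|\mathcal T|\ge e^{nH(\theta-\zeta h)}/\poly(n)$, and \eqref{eq:Delta}.

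\emph{Step 7: ordinary features favor no parity.}
Condition on the spaces $U_m$ and on the set of ordinary features. Their vectors $\varphi''_m$ modulo $\pi$ are then independent, with densities at most $2\Gamma$. Generate each one by rejection sampling from independent uniform proposals $\phi_{m,1},\phi_{m,2},\dots$. With probability at least $1-se^{-n^2}$, every such feature accepts one of its first $\lceil2\Gamma n^2\rceil$ proposals. In that case $V\subseteq V^++V^{\rm exc}$, where $V^{\rm exc}$ is the sum of the exceptional terms of $V$ and
\[
V^+=\sum_{m\text{ ordinary}}\ \sum_{j\le\lceil2\Gamma n^2\rceil}e^{\ii\phi_{m,j}^\top z}\,U_m .
\]
Since $e^{\ii\pi z_l/2}=\ii z_l$, multiplying $V^+$ by a parity shifts all proposals by a fixed vector. This preserves the law of $V^+$. Writing $\Pi$ for orthogonal projections, we conclude that $\E\|\Pi_{V^+}z_S\|^2$ is the same for all $2^n$ sets $S$. By \eqref{eq:ord} and $\zeta\le1/2$,
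\[
\E\|\Pi_{V^+}z_S\|^2=2^{-n}\,\E\dim V^+\le\poly(n)\,e^{-h^2n/2}.
\]
Adding $V^{\rm exc}$ increases $\sum_{S\in\mathcal T}\|\Pi z_S\|^2$ by at most $\dim V^{\rm exc}$. So by \eqref{eq:exc}, the average of $\E\|\Pi_{V^++V^{\rm exc}}z_S\|^2$ over $S\in\mathcal T$ tends to zero. All these terms are equal, by symmetry under permutations of the cube coordinates. Markov's inequality now gives $\operatorname{dist}(z_T,V)\ge3/4$ with probability $1-o(1)$.

On this event, \eqref{eq:target} and \eqref{eq:model} show that every $F\in\mathcal G_s(\eps^{-A})$ satisfies
\[
\|f-F\|\ge\|\cA f-\cA F\|\ge\tfrac34\cdot4\sqrt\eps-\sqrt\eps=2\sqrt\eps .
\]
\end{proof}

\section{TECHNICAL LEMMAS}

\subsection{Kernel Estimates on the Sphere}

This subsection uses the notation of Appendix \ref{app:up}.

\begin{lemma}\label{lem:D}
On positive semidefinite kernels, $\cD$ is monotone and subadditive. It satisfies $\cD(K)\le\min\{\operatorname{rank}K,\Tr K/\eps\}$, $\cD(cK)\le c\,\cD(K)$ for $c\ge1$, and $\cD(\rho K)\le d\,\cD(K)$.
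\end{lemma}
\begin{proof}
Subadditivity follows from $\Tr[K(K+K'+\eps)^{-1}]\le\cD(K)$. The kernel $\rho K$ is the sum of the $d$ kernels $x_lK(x,x')x'_l$. The eigenvalues of each are at most those of $K$, because $|x_l|\le1$. The other claims follow from $\cD(K)=\sum_i\lambda_i/(\lambda_i+\eps)$.
\end{proof}

\begin{lemma}\label{lem:dom}
If $k\le k'$ have the same parity, then
\[
\rho^k\preceq\prod_{l=1}^{d-1}\frac{k'+l}{k+l}\;\rho^{k'}.
\]
In particular, $\rho^k\lesssim\rho^{k'}$ if $k'\le C(k+1)$ or $k'\le CL$ for an absolute constant $C$.
\end{lemma}
\begin{proof}
By the Funk--Hecke formula, $\rho^k$ is a nonnegative combination of the Gegenbauer kernels of degrees $j\le k$ with $j\equiv k\pmod2$ (see, e.g., \citealp{han}). Up to a factor depending only on $j$ and $d$, the coefficient is
\[
\frac{k!}{2^k\,(\frac{k-j}2)!\;\Gamma(\frac{k+j+d}2)},
\]
where $\Gamma$ is Euler's function. Replacing $k$ by $k+2$ multiplies it by
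\[
\frac{(k+1)(k+2)}{(k+2)(k+d)-j(j+d-2)}\ge\frac{k+1}{k+d}.
\]
Gegenbauer kernels are positive semidefinite, so $\rho^k\preceq\frac{k+d}{k+1}\rho^{k+2}$ for every $P$. Iterating gives a factor of at most $\prod_{i=k}^{k'-1}\frac{i+d}{i+1}$, which is the stated product. That product is at most $(\frac{k'+1}{k+1})^d$, and also at most $\binom{k'+d}{d}\le(e(1+k'/d))^d$.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $A\ge0$, $m>0$ and $|w|^2\le4L$. Then
\[
e^{-|w|^2/2}A\,\big\langle e_{\sqrt mw},(AG_m+\eps)^{-1}e_{\sqrt mw}\big\rangle\lesssim\cD(AG_{m/16}).
\]
\end{lemma}
\begin{proof}
Let $h$ be uniform on the cube $[-1/M,1/M]^d$, and put $H=A\,\E_h[e_{\sqrt mh}e_{\sqrt mh}^*]$. Fix $h_0$ in the same cube. We have $|h-h_0|\le2\sqrt d/M$, so $|w^\top(h-h_0)|\le4d$ and
\[
p(w+h-h_0)\ge(2\pi)^{-d/2}e^{-5d}e^{-|w|^2/2}.
\]
The density of $h$ is $(M/2)^d\lesssim1$. Let $U$ be multiplication by $e_{\sqrt m(w-h_0)}$, which is unitary on $L^2(P)$. Comparing densities gives
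\[
e^{-|w|^2/2}\,U(H+\eps)U^*\lesssim AG_m+\eps .
\]
Invert this inequality and use $U^*e_{\sqrt mw}=e_{\sqrt mh_0}$. The left side of the lemma is then
\[
\lesssim A\,\big\langle e_{\sqrt mh_0},(H+\eps)^{-1}e_{\sqrt mh_0}\big\rangle .
\]
The average of this expression over $h_0$ is $\cD(H)$. Finally, the density of $\mathcal N(0,I/16)$ is at least $e^{-4d}$ on the cube. Hence $H\lesssim AG_{m/16}$, and Lemma \ref{lem:D} applies.
\end{proof}

\subsection{The Response of a Single Neuron}

This subsection uses the notation of Appendix \ref{app:low}.

\begin{lemma}\label{lem:neuron}
Fix an integer $b\ge1$. Let $w=(w_0,\xi,g)$ satisfy $|w_0|\le n$ and $\|\xi\|_\infty\ge\ell^{-2}$. Let $F(x)=\tau(w^\top x)$, where $\tau$ is Borel and $|\tau|\le1$. If $w$ is not visible, then $|\cA F|=O(\beta^{-b})$. If $w$ is visible, then
\[
(\cA F)(z)=e^{\ii\varphi^\top z}\Theta(\varphi^\top z),\qquad\text{where}\quad\sup|\Theta^{(b)}|=O(\ell^{-b}).
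\]
The implicit constants do not depend on $w$ or $\tau$.
\end{lemma}
\begin{proof}
Let $i$ maximize $|\xi_i|$. Put $\eta(y)=w_0\varsigma(y)/\xi_i$ and $Y=\xi^\top y/\xi_i+\eta(y)$. Then $F=\tilde\tau(Y+\Delta g^\top z/\xi_i)$, where $\tilde\tau$ is $\tau$ composed with an affine map.

On $|y|\le\ell$, the derivatives of $\varsigma$ of order $j\ge0$ are $O(\ell^{2-j}/R)$. Those of $k\eta$ are therefore $O(n^{3/2}\ell^{-1-j})$. Now replace the coordinate $y_i$ by $Y$. In units of $\ell$, this change of variables is a bounded linear map with bounded inverse, plus a perturbation that tends to zero in every $C^j$ norm. So $(Y,y_{-i})$ has a smooth density $\varpi$ supported in a ball of radius $O(\ell)$. The derivatives of order $j$ of both $\varpi$ and $e^{\ii k\eta}\varpi$ are $O(\ell^{-\nu-j})$.

If $i\ne1$, the feature is not visible, and $F$ does not depend on $y_1$ in the new coordinates. Integrating by parts $b$ times in $y_1$ gives $|\cA F|=O((k\ell)^{-b})=O(\beta^{-b})$, since $k\ge1$.

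If $i=1$, then $y_1=Y-\sum_{l\ge2}\xi_ly_l/\xi_1-\eta$. Hence
\[
(\cA F)(z)=\int\tilde\tau(Y+\varphi^\top z/k)\,e^{-\ii kY}E(Y)\,dY,\qquad
E(Y)=\int e^{\ii k\sum_{l\ge2}\xi_ly_l/\xi_1}\,e^{\ii k\eta}\varpi\;dy_2\cdots dy_\nu .
\]
If $|\xi_l/\xi_1|>\beta/\ell$ for some $l\ge2$, integration by parts in $y_l$ gives $\int|E|=O(\beta^{-b})$. This settles the remaining invisible features. For a visible feature, a shift of $Y$ gives the stated form with
\[
\Theta(u)=\int\tilde\tau(Y)\,e^{-\ii kY}E(Y-u/k)\,dY .
\]
Finally, $|\Theta^{(b)}|\le\int|E^{(b)}|=O(\ell^{-b})$.
\end{proof}

\section{PROOFS OF THE REMAINING STATEMENTS}

\paragraph{Proof of Corollary \ref{cor:risk}}
We have $f(x;a,v)=\langle av^\top,\mathbf B(x)\rangle$, where $\mathbf B(x)=(B_j(w_m^\top x))_{j,m}$ has Frobenius norm at most $\sqrt{2Ns}$. So the hypothesis class lies in a linear class that is uniformly bounded by $\Xi^{2C}\sqrt{2N}$ and has Rademacher complexity at most $\Xi^{2C}\sqrt{2N/n}$. Subtract from the loss its value at prediction $0$. Contraction and the Rademacher bound \citep{bm} show that, with probability at least $1-\delta$, the risk of $\hat f$ is within $\eta_n$ of the best risk in the class. For the squared loss this becomes $(1+y_0)\eta_n$. Compare with the model supplied by Theorem \ref{thm:up}. \hfill$\square$

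\paragraph{Proof of Proposition \ref{prop:frozen}}
Let $P$ be the point mass at $(r,0,\dots,0)$, and let $\sigma(u)=\max\{0,\frac14-|u-\frac34|\}$. Let $g\sim\mathcal N(0,1)$ have density $\phi$, and put $\pi_r=\Pr[rg>1/2]\le2r\phi(1/(2r))$. For $r^2\le1/8$ we have $\sigma\ge r^2$ on $[\frac12+r^2,\frac12+2r^2]$. Therefore
\[
\E[\sigma(rg)^2]\ge r^5\phi\big(1/(2r)+2r\big)\ge\frac{r^4\pi_r}{2e^2}.
\]
For small $\eps$, continuity gives such an $r$ with $\E[\sigma(rg)^2]=2\eps$. Then $\eps\le\pi_r\le e^{-1/(8r^2)}$, so $r^2\ge1/(8L)$ and $\pi_r=O(\eps L^2)$. Let $v(w)$ be the value of $\sigma(w^\top x)/\sqrt{2\eps}$ at the data point. The target there equals $\sqrt{2\eps}$. With probability at least $1-s\pi_r\ge0.9$, all features vanish at that point. \hfill$\square$

\paragraph{Proof of Corollary \ref{cor:thr}}
If $d=o(L)$, apply Theorem \ref{thm:up} with $\eps/9$ and $\delta=1/2$. We have $D=O(\eps^{-1/t})$ and $\Xi=\eps^{-o(1)}$. The resulting model lies in $\mathcal G_s(\eps^{-o(1)})$ with $s\le\eps^{-1/t-o(1)}$.

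Otherwise there is $\alpha>0$ such that $d\ge\alpha L$ along a sequence $\eps\to0$. Pad the example of Theorem \ref{thm:low}, for $A=1$, with zero coordinates. This gives $s^*>\eps^{-1/t-c}$ for all small $\eps$ in that sequence. \hfill$\square$

\end{document}
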